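\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\cpp}{CP}

\begin{document}

\title{\textbf{Chorded cycle facets of the clique partitioning polytope\\ with a bounded number of cliques}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Irmai, Naumann and Andres characterize the $q$-chorded $k$-cycle inequalities that induce facets of the clique partitioning polytope.
We determine, for all $2\le q\le k/2$ and all $r\ge2$, when the left-hand side of such an inequality induces a facet of the polytope of partitions into at most $r$ cliques.
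For $r\ge4$, the condition is the same as without a bound.
For $r=3$, it is $k=pq+1$ with $p\notin\{3,4,5\}$ or $(p,q)=(4,2)$.
For $r=2$, i.e.~for the cut polytope, it is $k=pq+1$ with $p$ odd, and the right-hand side drops by $q-1$.
Moreover, we determine all facets of the cut polytope whose support is a toroidal grid with an even number of negative coefficients on every square.
In particular, the circulant inequalities of Poljak and Turz\'ik on $pq+1$ nodes induce facets of the cut polytope of the complete graph for all even $p,q\ge2$.
\end{abstract}

\section{Introduction}

In the \emph{clique partitioning problem}, the nodes of an edge-weighted complete graph are to be partitioned so that the total weight of the edges inside the parts is maximal \cite{GW}.
If at most $r$ parts are allowed, the problem is equivalent to max-$r$-cut, and for $r=2$ to max-cut.
The associated polytopes are nested,
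\[
\cpp^2_n\subseteq\cpp^3_n\subseteq\dots\subseteq\cpp^n_n=\cpp_n\enspace,
\]
and they all have the same dimension.
Thus, for an inequality that is valid for $\cpp_n$, inducing a facet of $\cpp_n^r$ is a stronger property the smaller $r$ is.
One class of such inequalities is that of the $q$-chorded $k$-cycle inequalities of M\"uller and Schulz \cite{MS}.
Irmai, Naumann and Andres \cite{INA} prove that these induce facets of $\cpp_n$ precisely if $k=pq+1$ for an integer $p$, except when $p=3$ and $q\ge5$ is odd.
Their proof uses partitions into as many as $p+1$ cliques.
It therefore leaves open what happens for a fixed number of cliques and long cycles.

In this article, we settle this question for all $k$, $q$ and $r$ (Theorem~\ref{thm:main} and Table~\ref{tab:summary}).
Every chorded cycle facet of $\cpp_n$ is already a facet with four cliques, and for $p\ge6$ already with three.
We identify the facets that need four cliques, and we show that two never suffice for the same inequality.
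However, if $p$ is odd, the same left-hand side induces a facet of the cut polytope with a smaller right-hand side.
We derive this from a classification of the facets of the cut polytope whose support is a toroidal grid with an even number of negative coefficients on every square (Theorem~\ref{thm:torus}).
The only grids that support such a facet turn out to be the $q$-chorded $(pq+1)$-cycles.

\begin{table}[t]
\centering
\begin{tabular}{l|ccccc}
 & $p=2$ & $p=3$ & $p=4$ & $p=5$ & $p\ge6$\\ \hline
$r=2$ & no & yes & no & yes & iff $p$ is odd\\
$r=3$ & yes & no & iff $q=2$ & no & yes\\
$r\ge4$ & yes & iff $q=3$ or $q$ is even & yes & yes & yes
\end{tabular}
\caption{The table shows whether the left-hand side of the $q$-chorded $k$-cycle inequality induces a facet of $\cpp^r_n$, for $n\ge k=pq+1$.
If $k\not\equiv1\bmod q$, it induces a facet for no $r$.}
\label{tab:summary}
\end{table}

\section{Related Work}

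Polytopes of partitions into a bounded number of parts are studied in \cite{CR93,CR95,DGL}, and the cut polytope in \cite{BM,DL}.
Chorded cycle facets of $\cpp_n$ are established for $q=2$ in \cite{GW}, for $p=2$ in \cite{ADIL}, and in general in \cite{INA}.
From \cite{INA}, we use the description of the tight partitions, the necessity of the facet conditions, and their sufficiency for $p\le3$.
We also follow the method used there of isolating coefficients by differences of tight partitions.
The closest result we know for a prescribed number of parts is by Ales, Knippel and Pauchet \cite[Theorem~5.2]{AKP}.
They give sufficient conditions for $2$-chorded odd cycle inequalities to induce facets of a polytope of partitions into exactly $r$ parts that has additional variables.
One of their conditions is $r\ge4$.

For the cut polytope, the closest work is that of Poljak and Turz\'ik \cite{PT92}; see also \cite{PT87}.
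They solve the max-cut problem on chorded cycles.
For even $p$ and $q$, they obtain the \emph{circulant inequality} \eqref{eq:PT} below as a facet of the bipartite subgraph polytope and, for $q=2$, as a facet of the cut polytope.
The case $q=2$, to which the case $p=2$ is isomorphic, is studied further and generalized in \cite{KL,KLM}, and we claim no novelty for it.
For $p,q\ge3$, we are not aware of an earlier proof that these inequalities or their signed variants induce facets of the cut polytope of the complete graph.
The translation of cuts of an embedded graph into cycles of its dual, which we use in Section~\ref{sec:cut}, is classical \cite{Had,BMRU}.

\section{Preliminaries}

Let $V_n=\{0,\dots,n-1\}$, $E_n=\binom{V_n}{2}$ and $r\ge2$.
An \emph{$r$-coloring} is any map $c$ from $V_n$ to a fixed set of $r$ colors.
Define $x^c\in\{0,1\}^{E_n}$ by $x^c_{\{i,j\}}=1$ if and only if $c(i)=c(j)$, and let
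\[
\cpp_n^r=\operatorname{conv}\{x^c\mid c\text{ is an $r$-coloring of }V_n\}\enspace.
\]
For $r\ge n$, this is the clique partitioning polytope $\cpp_n$.
The map $x\mapsto\mathbf 1-x$ takes $\cpp_n^2$ to the cut polytope of the complete graph.
As the latter has dimension $\binom n2$ \cite{BM}, so has every $\cpp_n^r$.

For a non-zero $a\in\R^{E_n}$, the face of $\cpp^r_n$ \emph{induced by} $a$, or by the function $a^\top x$, is the face on which $a^\top x$ is maximal.
A \emph{root} of $a$ is an $r$-coloring $c$ for which $x^c$ lies in this face.
By full dimensionality, $a$ induces a facet if and only if every $b\in\R^{E_n}$ for which $b^\top x^c$ is the same for all roots $c$ is a multiple of $a$.
We write $b(i,j)=b_{\{i,j\}}$ and, for $i\notin A\subseteq V_n$, $b(i,A)=\sum_{j\in A}b(i,j)$.

A node is called \emph{free} if there are two roots that differ at this node and nowhere else.
General zero lifting theorems can be found in \cite{CR95,DGL,DL}.
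The following simple version is enough for us and is proven in Appendix~\ref{app:lift}.

\begin{lemma}[Zero lifting]\label{lem:lift}
Let $n\ge k$, let $0\ne a\in\R^{E_k}$, and let $\bar a\in\R^{E_n}$ be its extension by zeros.
If $\bar a$ induces a facet of $\cpp^r_n$, then $a$ induces a facet of $\cpp^r_k$.
The converse holds if all nodes in $V_k$ are free.
\end{lemma}

\section{Chorded cycle inequalities}\label{sec:main}

In this section, we state the main theorem and prove it for $r\ge3$.
We identify $V_k$ with $\Z_k$ and abbreviate
\[
X_d=\sum_{i\in\Z_k}x_{\{i,i+d\}}\enspace.
\]

\begin{definition}[\cite{MS}]
For $2\le q\le k/2$, the \emph{$q$-chorded $k$-cycle inequality} is
\begin{equation}\label{eq:chorded}
X_1-X_q\le k-\lceil k/q\rceil\enspace.
\end{equation}
\end{definition}

It is valid for $\cpp_k$ \cite{MS} and thus for every $\cpp_k^r$.

\begin{theorem}[{\cite[Theorem 2]{INA}}]\label{thm:INA}
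Inequality \eqref{eq:chorded} induces a facet of $\cpp_k$ if and only if $k=pq+1$ for an integer $p$ such that $p\ne3$ or $q=3$ or $q$ is even.
\end{theorem}

\begin{definition}
The \emph{arcs} of a coloring of $\Z_k$ are its maximal monochromatic sets of cyclically consecutive nodes.
An arc is \emph{full} if it has exactly $q$ nodes.
It is a \emph{bridge} if the arcs before and after it have the same color.
\end{definition}

\begin{lemma}[{\cite[Lemma 3]{INA}}]\label{lem:roots}
Let $k=pq+1$ with $p,q\ge2$.
A coloring satisfies \eqref{eq:chorded} at equality if and only if
\begin{enumerate}[label=(\alph*)]
\item it has $p+1$ arcs, each has at most $q$ nodes, and every bridge is full, or
\item it has $p$ arcs, one has $q+1$ nodes, and all others are full.
\end{enumerate}
\end{lemma}

In \cite{INA}, the last condition in (a) is that distinct arcs of the same color are separated by at least $q$ nodes.
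This is equivalent because any two of the $p+1$ arcs together have at least $q+1$ nodes.

\begin{theorem}\label{thm:main}
Let $2\le q\le k/2$, $n\ge k$ and $r\ge2$.
Then $X_1-X_q$ induces a facet of $\cpp_n^r$ if and only if $k=pq+1$ for an integer $p$ and one of the following conditions holds:
\begin{enumerate}[label=(\roman*)]
\item $r=2$ and $p$ is odd;
\item $r=3$, and $p\notin\{3,4,5\}$ or $(p,q)=(4,2)$;
\item $r\ge4$, and $p\ne3$ or $q=3$ or $q$ is even.
\end{enumerate}
The facet is induced by the inequality $X_1-X_q\le k-p-q$ in case (i), and by \eqref{eq:chorded} in cases (ii) and (iii).
\end{theorem}

\begin{proof}
The case $r=2$ is contained in Corollary~\ref{cor:cut} below, so let $r\ge3$.
We repeatedly use the following fact about the triangle on three colors.
\begin{itemize}
\item[(W)] Two distinct colors are joined by a walk of every length $t\ge1$, and every color lies on a closed walk of every length $t\ne1$.
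\end{itemize}

First, we check that some $3$-coloring satisfies \eqref{eq:chorded} at equality.
Split $\Z_k$ into $L=\lceil k/q\rceil$ intervals, of which the first $L-1$ have $q$ nodes.
If $L=2$, give them different colors.
Otherwise, color the first $L-1$ intervals along a walk from color $1$ to color $2$, and give the last one color $0$.
In both cases, $X_1=k-L$ and $X_q=0$.
Hence, the roots are the $r$-colorings that satisfy \eqref{eq:chorded} at equality.

If $k=pq+1$, every node $i$ is free.
To see this, let
\begin{equation}\label{eq:intervals}
I_l=\{i+(l-1)q+1,\dots,i+lq\}\qquad\text{for }l=1,\dots,p\enspace,
\end{equation}
and color these intervals such that cyclically consecutive ones, including $I_p$ and $I_1$, have different colors.
By Lemma~\ref{lem:roots}, \emph{every} choice of a color for $i$ gives a root.
It is of type (b) if $i$ has the color of $I_1$ or $I_p$, and of type (a) otherwise.
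By Lemma~\ref{lem:lift}, we may thus assume $n=k$ in both directions of the proof.

\medskip
\textbf{Necessity.}
The face of $\cpp_k^r$ in question is contained in the face of $\cpp_k$ induced by \eqref{eq:chorded}.
So the conditions of Theorem~\ref{thm:INA} are necessary.
It remains to exclude three cases with $r=3$.

\medskip
\textbf{Case $\bm{p=3}$:}
A root of type (a) has four arcs, so two opposite arcs have the same color.
The other two are bridges and thus full.
They have different colors, as otherwise all four arcs would be full.
Hence, the sizes are $(s,q,q+1-s,q)$ with $1\le s\le q$.
The partition is determined by the first node and the size of either one of the two arcs of equal color.
This gives $kq/2$ vertices, and type (b) gives $k$ more.
A facet has at least $\binom k2=3kq/2$ vertices, and $3kq/2>kq/2+k$.

\medskip
\textbf{Case $\bm{p=4}$ and $\bm{q\ge3}$:}
We show that all roots satisfy
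\begin{equation}\label{eq:p4}
X_{q+1}+X_{2q}-X_{q+2}-X_{2q-1}=0\enspace.
\end{equation}
As $q<q+1<q+2\le2q-1<2q<k/2$, the left-hand side is linearly independent of $X_1-X_q$.
For $1\le d\le k-1$, the coefficient of $x_{\{i,i+d\}}$ in \eqref{eq:p4} is zero unless $q+1\le d\le3q$.
In this range, it equals
\[
[d\equiv1]+[d\equiv0]-[d\equiv2]-[d\equiv-1]\enspace,
\]
where congruences are modulo $q$ and brackets denote truth values.
So the coefficients of any $q$ consecutive values of $d$ in this range sum to zero.

A root has at most five arcs, so each color occurs on at most two of them.
If two arcs have the same color, then one of them, say $A$, is full, and one of the two gaps between $A$ and the other arc $A'$ is a single full arc.
For type (b), this holds since three of the four arcs are full.
For type (a), the colors of the arcs are $0,1,2,1,2$ up to symmetry, and the third and fourth arc are bridges.
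Measured across this gap, the distances from any node of $A'$ to the nodes of $A$ are $q$ consecutive numbers.
They lie between $q+1$ and $3q$ because $|A'|\le q+1$.
Pairs of nodes within an arc have distance at most $q$ and do not contribute.
This proves \eqref{eq:p4}.

\medskip
\textbf{Case $\bm{p=5}$:}
We show that all roots satisfy
\begin{equation}\label{eq:p5}
X_{2q}-X_{q+1}=2(q-1)\enspace.
\end{equation}
Again, the left-hand side is linearly independent of $X_1-X_q$.
Note that for two intervals of sizes $s$ and $t$ with $m$ nodes between them, the number of pairs at distance $m+\delta$ is $\min\{\delta,s,t,s+t-\delta\}$ if $0\le\delta\le s+t$, and zero otherwise.
We count the nodes $i$ that have the same color as $i+d$, for $d\in\{q+1,2q\}$.
Such a node $i$ and the node $i+d$ never lie in the same arc or in consecutive arcs.

For type (b), the colors of the five arcs are $0,1,2,1,2$ up to symmetry.
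Any two arcs together have at least $2q$ nodes, so only the two pairs of equally colored arcs contribute, each across a single arc.
If this single arc is full, there are $q$ pairs at distance $2q$ and one at distance $q+1$.
If it has $q+1$ nodes, these numbers are $q-1$ and $0$.
This gives \eqref{eq:p5}.

For type (a), let the arcs $A_l$, $l\in\Z_6$, have colors $c_l$ and sizes $q-e_l$.
Then $e_l\ge0$ and $\sum_le_l=q-1$.
If $c_l=c_{l+2}$, then $A_{l+1}$ is full.
Going from $A_l$ to $A_{l+2}$, there are then $q-e_l-e_{l+2}$ pairs at distance $2q$ and one at distance $q+1$.
Going from $A_l$ to $A_{l+3}$, there are $e_{l+1}+e_{l+2}$ pairs at distance $2q$ and none at distance $q+1$.
Any three arcs together have more than $2q$ nodes.
Therefore,
\begin{equation}\label{eq:count}
X_{2q}-X_{q+1}=\sum_{l\,:\,c_l=c_{l+2}}(q-1-e_l-e_{l+2})+\sum_{l\,:\,c_l=c_{l+3}}(e_{l+1}+e_{l+2})\enspace.
\end{equation}
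Up to symmetry, $c_0\dots c_5$ is one of $012012$, $010212$, $010102$ and $010101$.
The last is impossible, as all six arcs would be full.
For the other three, \eqref{eq:count} evaluates to
\begin{align*}
012012:&\quad \textstyle\sum_l(e_{l+1}+e_{l+2})\enspace,\\
010212:&\quad (q-1-e_0-e_2)+(q-1-e_3-e_5)+(e_2+e_3)+(e_5+e_0)\enspace,\\
010102:&\quad (q-1-e_0)+(q-1-e_4)+(q-1-e_4-e_0)+(q-1)\enspace.
\end{align*}
In the last line, $A_1,A_2,A_3,A_5$ are bridges, so $e_0+e_4=q-1$.
All three values equal $2(q-1)$.

\medskip
\textbf{Sufficiency.}
If $p=2$, or if $p=3$ and $r\ge4$, every coloring in Lemma~\ref{lem:roots} uses at most $r$ colors, and Theorem~\ref{thm:INA} applies.
So let $p\ge4$.
By assumption, $r\ge4$ if $p=5$, and also if $p=4$ and $q\ge3$.
These are the only cases in which we use a fourth color.
Let $b^\top x^c$ be the same for all roots $c$.

We name three of the colors $+$, $-$ and $0$, and a fourth one $0'$ if $r\ge4$.
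We assign to them the \emph{values} $1$, $-1$, $0$ and $0$.
A \emph{pattern} is a sequence $c_0,\dots,c_p$ of these colors in which consecutive entries differ, $c_0={+}$, $c_p={-}$, and $c_1$ and $c_{p-1}$ have value $0$.
We write $\nu_l$ for the value of $c_l$.

Fix a node $i$, a pattern, and integers $q-1\ge s_1\ge\dots\ge s_p\ge1$ such that
\begin{equation}\label{eq:admissible}
s_l=s_{l+1}\qquad\text{for all }l\in\{1,\dots,p-1\}\text{ with }c_{l-1}=c_{l+1}\enspace.
\end{equation}
Split $i+1,\dots,i+pq$ into consecutive intervals $A_0,\dots,A_p$ such that $A_{l-1}$ ends at the node $i+(l-1)q+s_l$ for $l=1,\dots,p$.
Their sizes are $|A_0|=s_1$, $|A_p|=q-s_p$ and $|A_l|=q-s_l+s_{l+1}$ otherwise.
Give $A_l$ the color $c_l$.
Whether $i$ gets the color $+$ or $-$, we obtain a root of type (a).
Indeed, all arcs have at most $q$ nodes, the first and the last are not bridges, and all bridges are full by \eqref{eq:admissible}.
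Subtracting the values of $b^\top x$ at these two roots yields
\begin{equation}\label{eq:pivot}
\sum_{l=0}^p\nu_l\,b(i,A_l)=0\enspace.
\end{equation}

\medskip
\textbf{Coefficients $\bm{b(i,i+d)=0}$ for $\bm{d\not\equiv0,1}$ modulo $\bm q$:}
For $q=2$, there is nothing to show.
Let $2\le s\le q-1$ and $y_l=b(i,i+(l-1)q+s)$.
Consider $m\in\{1,\dots,p-2\}$ and a pattern with $c_{m-1}\ne c_{m+1}$.
Condition \eqref{eq:admissible} holds for the sequence with all entries $s-1$.
It also holds for the sequence whose first $m$ entries are $s$ and whose other entries are $s-1$.
Passing from the former to the latter moves the node $i+(l-1)q+s$ from $A_l$ to $A_{l-1}$ for $l=1,\dots,m$.
Thus, \eqref{eq:pivot} implies
\[
\sum_{l=1}^m(\nu_{l-1}-\nu_l)\,y_l=0\enspace.
\]
By induction, $y_1=\dots=y_{p-2}=0$ follows once we find, for each such $m$, a pattern with $c_{m-1}\ne c_{m+1}$ and $\nu_{m-1}\ne\nu_m$.
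For patterns in the colors $+,-,0$, the second requirement is automatic.

For $m=1$, take $c_1=0$ and $c_2={-}$, and continue by (W) to $c_{p-1}=0$.
For $m\ge2$ and $p\ge5$, we need a walk $c_1,\dots,c_{m-1}$ starting at $0$ and a walk $c_{m+1},\dots,c_{p-1}$ ending at $0$.
Their lengths add up to $p-4\ge1$, so one of them has positive length.
By (W), its other end can be chosen as $+$ or as $-$.
So we can achieve $c_{m-1}\ne c_{m+1}$ and let $c_m$ be the third color.
For $m=2$ and $p=4$, take the pattern $(+,0,-,0',-)$.

This proves the claim for all $i$ and all $1\le d\le(p-2)q$, which includes all $d\le\lfloor k/2\rfloor$.
The remaining $d\le k-1$ follow from $b(i,i+d)=b(j,j+k-d)$ for $j=i+d$, since $k-d\equiv1-d$ modulo $q$.

\medskip
\textbf{Coefficients $\bm{b(i,i+(l-1)q+1)=-b(i,i+lq)}$ for $\bm{l=1,\dots,p}$:}
Color the intervals \eqref{eq:intervals} with three colors such that cyclically consecutive ones differ.
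As $i$ can take each of the three colors, the sum of $b(i,I_l)$ over the intervals of any one color equals $\frac13b(i,\Z_k\setminus\{i\})$.
By (W) with $t=p-2$, we can arrange that the two neighbors of a given $I_l$ have the same color.
Then $I_l$ can take either of the two other colors, which implies $b(i,I_l)=0$.
By the previous step, only the first and the last node of $I_l$ contribute to this sum, which proves the claim.

Define $g_l(i)=b(i,i+lq)$ for $l=1,\dots,p$.
With $j=i+lq$, we have $i=j+(p-l)q+1$.
So the claim just proven gives
\begin{equation}\label{eq:symmetry}
g_l(i)=-g_{p+1-l}(i+lq)\enspace.
\end{equation}

\medskip
\textbf{Coefficients $\bm{g_l(i)=0}$ for $\bm{l=2,\dots,p-1}$:}
Apply \eqref{eq:pivot} with $s_1=\dots=s_p=1$, which satisfies \eqref{eq:admissible} for every pattern.
By the previous steps, $b(i,A_0)=-g_1(i)$, $b(i,A_p)=g_p(i)$, and $b(i,A_l)=g_l(i)-g_{l+1}(i)$ otherwise.
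Hence, for every pattern,
\begin{equation}\label{eq:g}
g_1+g_p=\sum_{l=2}^{p-2}\nu_l\,(g_l-g_{l+1})\enspace.
\end{equation}
Exchanging $+$ and $-$ in the positions $2,\dots,p-2$ gives another pattern and negates the right-hand side.
So both sides of \eqref{eq:g} vanish.

Let $2\le l\le p-2$.
If $p\ne5$, then (W) with $t=p-4$ provides a pattern in the colors $+,-,0$ with $c_{l-1}=c_{l+1}$.
Changing $c_l$ to the third color changes $\nu_l$ and no other value, so $g_l=g_{l+1}$.
If $p=5$, the same follows from the patterns $(+,0,+,0',0,-)$ and $(+,0,0',+,0,-)$.
Thus, $g_2,\dots,g_{p-1}$ are all the same function $g$.
From \eqref{eq:symmetry} for $l=2$ and $l=3$, we get $g(i+2q)=-g(i)=g(i+3q)$ for all $i$.
As $q$ generates $\Z_k$, the function $g$ is constant, and therefore zero.

\medskip
\textbf{Coefficients $\bm{b(i,i+1)=\lambda}$ and $\bm{b(i,i+q)=-\lambda}$:}
From $g_1+g_p=0$, we obtain
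\[
b(i,i+1)=-g_1(i)=g_p(i)=b(i,i-1)\enspace.
\]
So $b(i,i+1)$ is a constant $\lambda$, and $b(i,i+q)=g_1(i)=-\lambda$.
All other coefficients have been shown to vanish.
Hence, $b^\top x=\lambda(X_1-X_q)$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Suppose that \eqref{eq:chorded} induces a facet of $\cpp_n$, and write $k=pq+1$.
The least $r$ for which it induces a facet of $\cpp_n^r$ is $4$ if $p\in\{3,4,5\}$ and $(p,q)\ne(4,2)$, and it is $3$ otherwise.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}.
For $r=2$, inequality \eqref{eq:chorded} is never tight if $p$ is odd, and its left-hand side induces no facet if $p$ is even.
\end{proof}

\section{Chorded cycle inequalities for the cut polytope}\label{sec:cut}

In this section, $r=2$.
The \emph{support} of $a\in\R^{E_k}$ is the graph of the edges $e$ with $a_e\ne0$.
A coloring $c$ \emph{frustrates} $e$ if $a_e>0$ and $x^c_e=0$, or if $a_e<0$ and $x^c_e=1$.
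With $D(c)$ the set of these edges,
\begin{equation}\label{eq:frustration}
a^\top x^c=\sum_{e\,:\,a_e>0}a_e-\sum_{e\in D(c)}|a_e|\enspace.
\end{equation}

\begin{lemma}\label{lem:local}
Let $a$ have more than three non-zero entries and induce a facet of $\cpp_k^2$.
For any two adjacent edges of the support, some root frustrates both.
No node has degree three in the support, and the four entries at a node of degree four have the same absolute value.
\end{lemma}

The proof is given in Appendix~\ref{app:local}.
Below, $\|\cdot\|$ denotes the $\ell_1$-norm on $\R^2$.

\begin{definition}
Let $\Lambda\subseteq\Z^2$ be a lattice of finite index $k$ that has no non-zero vector of norm at most $2$.
The \emph{toroidal grid} $G_\Lambda$ has the node set $\Z^2/\Lambda$, which we identify with $V_k$.
It has \emph{horizontal} edges $\{z,z+(1,0)\}$ and \emph{vertical} edges $\{z,z+(0,1)\}$.
A vector $a\in\R^{E_k}$ is \emph{even on $G_\Lambda$} if its support is $G_\Lambda$ and every unit square has an even number of edges $e$ with $a_e<0$.
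\end{definition}

The graph $G_\Lambda$ is simple, connected and $4$-regular, and it is embedded in the torus $\R^2/\Lambda$.
The \emph{displacement} of a walk is the sum of its steps in $\Z^2$; for a closed walk, it lies in $\Lambda$.
If $a$ is even, the parity of the number of negative edges on a closed walk depends only on its displacement.
We call a vector in $\Lambda$ \emph{odd} if this number is odd.

The \emph{dual grid} is the translate of $G_\Lambda$ by $(\frac12,\frac12)$.
Each of its edges crosses exactly one edge of $G_\Lambda$, and we identify the two.
A walk is \emph{monotone} if it does not contain two steps in opposite directions.
The next lemma describes the roots and is proven in Appendix~\ref{app:dual}.

\begin{lemma}\label{lem:dual}
Let $a\in\{-1,0,1\}^{E_k}$ be even on $G_\Lambda$.
There is a coset $\omega\in\Lambda/2\Lambda$ with the following properties, where $\mu=\min_{w\in\omega}\|w\|$.
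\begin{enumerate}[label=(\alph*)]
\item Every root frustrates exactly $\mu$ edges.
\item Every monotone closed walk of length $\mu$ in the dual grid with displacement in $\omega$ has distinct edges, and these form the set $D(c)$ of a root $c$.
If $\mu>0$, every root arises in this way.
\item For a basis $u,v$ of $\Lambda$, we have $\omega=u+v+2\Lambda$ if and only if both $u$ and $v$ are odd.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:torus}
Let $a$ be even on a toroidal grid $G_\Lambda$ with $k$ nodes, and let $n\ge k$.
Then $a$, extended by zeros, induces a facet of $\cpp_n^2$ if and only if both of the following conditions hold:
\begin{enumerate}[label=(\roman*)]
\item all non-zero entries of $a$ have the same absolute value;
\item possibly after reflecting the plane in the vertical axis, $\Lambda$ has a basis of two odd vectors $u=(q,-1)$ and $v=(1,p)$ with $p,q\ge2$.
\end{enumerate}
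In this case, $G_\Lambda$ is the $q$-chorded $(pq+1)$-cycle, and every root frustrates $p+q$ edges.
\end{theorem}

\begin{proof}
\textbf{Necessity.}
By Lemma~\ref{lem:lift}, we may assume $n=k$.
Condition (i) follows from Lemma~\ref{lem:local}, as $G_\Lambda$ is connected.
So assume $a\in\{-1,0,1\}^{E_k}$.

By Lemma~\ref{lem:local}, some root frustrates both horizontal edges at some node.
By Lemma~\ref{lem:dual}, it corresponds to a monotone closed dual walk of length $\mu$ with displacement in $\omega$.
After reversing the walk and reflecting the plane if necessary, all its steps go left or up.
The two frustrated edges are crossed by upward steps that start at dual nodes $P$ and $P-(1,0)$.
Cut the walk immediately before these two steps.
Let $(-s_1,t_1)$ be the displacement of the part that starts at $P$, and $(-s_2,t_2)$ that of the other part.
Then $s_1,s_2\ge0$, $t_1,t_2\ge1$ and $\mu=s_1+s_2+t_1+t_2$.
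The vectors
\[
v=(1-s_1,t_1)\qquad\text{and}\qquad u=(s_2+1,-t_2)
\]
lie in $\Lambda$, and $v-u$ is the displacement of the whole walk.
So $u+v=(v-u)+2u$ lies in $\omega$ as well, and
\[
\mu\le\|u+v\|=|s_2-s_1+2|+|t_1-t_2|\le(s_1+s_2+2)+(t_1+t_2-2)=\mu\enspace.
\]
Equality forces $s_1=0$ and $\min\{t_1,t_2\}=1$.
As $\Lambda$ has no vector of norm $2$, we get $t_1\ge2$, hence $t_2=1$, and hence $s_2\ge1$.
Thus, $u=(q,-1)$ and $v=(1,p)$ with $p,q\ge2$, and $\mu=p+q$.

The four vectors $\pm u\pm v$ have norm $\mu$ and lie in four different open quadrants.
Consequently, every other point of their convex hull has norm less than $\mu$.
If $u,v$ were not a basis, $\Lambda$ would contain a non-zero vector $\xi u+\eta v$ with $\xi,\eta\in[0,1)$.
Then $(1-2\xi)u+(1-2\eta)v$ would be such a point and would lie in $\omega$, contradicting the definition of $\mu$.
So $u,v$ is a basis, and both vectors are odd by Lemma~\ref{lem:dual}(c).

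\medskip
\textbf{Sufficiency.}
Assume (ii) and $a\in\{-1,0,1\}^{E_k}$.
Then $k=pq+1$, and $(s,t)\mapsto s+qt$ identifies $\Z^2/\Lambda$ with $\Z_k$.
The horizontal edges become the edges $\{i,i+1\}$, and the vertical edges become the chords $\{i,i+q\}$.
By Lemma~\ref{lem:dual}(c), $\omega$ consists of the vectors $\xi u+\eta v=(\xi q+\eta,\eta p-\xi)$ with odd integers $\xi$ and $\eta$.
The norm of such a vector is at least $|\xi|(q-1)+|\eta|(p+1)$ if $\xi\eta>0$, and at least $|\xi|(q+1)+|\eta|(p-1)$ if $\xi\eta<0$.
Hence, $\mu=p+q$, and the minimum is attained by $u+v$ and by $v-u$.
By Lemma~\ref{lem:dual}(b), the following dual walks define roots, for every starting point and every order of the steps:
\begin{itemize}
\item[(I)] $q+1$ steps to the right and $p-1$ steps up;
\item[(II)] $q-1$ steps to the left and $p+1$ steps up.
\end{itemize}
A \emph{corner} of such a walk is a pair of consecutive steps of which one is horizontal and one is vertical.
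It passes two sides of the dual square around some node.
Swapping the two steps replaces these sides by the other two, i.e.~it changes the color of this node.
In particular, all nodes are free, and we may assume $n=k$ by Lemma~\ref{lem:lift}.
Let $b^\top x^c$ be the same for all roots $c$.

\medskip
\textbf{Coefficients $\bm{b(i,i+d)=0}$ for $\bm{d\notin\{1,q,k-q,k-1\}}$:}
Suppose that a walk has two corners without a common step, around distinct nodes $i$ and $j$.
Then $i$ and $j$ can be recolored independently.
The alternating sum of $b^\top x$ over the four resulting roots is $\pm2b(i,j)$, so $b(i,j)=0$.

From the start of the first corner to the start of the second, a walk of type (I) can make any numbers $s\in\{1,\dots,q\}$ of horizontal and $t\in\{1,\dots,p-2\}$ of vertical steps.
This realizes $j-i=s+qt$, i.e.~all differences $d$ with $q+1\le d\le(p-1)q$.
For a walk of type (II), the ranges are $s\in\{1,\dots,q-2\}$ and $t\in\{1,\dots,p\}$.
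This realizes $j-i=qt-s$, i.e.~all $d\in\{1,\dots,k-1\}$ with $d\not\equiv0,1$ modulo $q$.
The only values $d\in\{1,\dots,k-1\}$ that remain are $1$, $q$, $k-q$ and $k-1$.

\medskip
\textbf{Coefficients $\bm{b_e=\lambda a_e}$ for the edges $\bm e$ of $\bm{G_\Lambda}$:}
Let $b'_e=a_eb_e$.
By the previous step, $\sum_{e\in D(c)}b'_e$ is the same for all roots $c$.
Fix a node, and write $b'_\leftarrow,b'_\rightarrow,b'_\uparrow,b'_\downarrow$ for the values of its four edges.
Swapping a corner around this node in a walk of type (I) and in a walk of type (II) gives
\[
b'_\downarrow+b'_\rightarrow=b'_\leftarrow+b'_\uparrow
\qquad\text{and}\qquad
b'_\downarrow+b'_\leftarrow=b'_\rightarrow+b'_\uparrow\enspace.
\]
Hence, $b'_\leftarrow=b'_\rightarrow$ and $b'_\downarrow=b'_\uparrow$.
Both $1$ and $q$ generate $\Z_k$.
So $b'$ is a constant $\lambda$ on the horizontal edges and a constant $\lambda'$ on the vertical edges.
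Comparing a walk of type (I) with one of type (II) yields
\[
(p-1)\lambda+(q+1)\lambda'=(p+1)\lambda+(q-1)\lambda'\enspace.
\]
Thus, $\lambda=\lambda'$ and $b=\lambda a$.
\end{proof}

The following special case completes the proof of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:cut}
Let $2\le q\le k/2$, $n\ge k$ and $\alpha,\beta\in\R\setminus\{0\}$.
Then $\alpha X_1+\beta X_q$ induces a facet of $\cpp_n^2$ if and only if $k=pq+1$ for an integer $p$ and the function is a positive multiple of the left-hand side of one of the following inequalities, which then induces the facet:
\begin{align}
X_1-X_q&\le k-p-q&&\text{with $p$ odd,}\label{eq:c1}\\
X_q-X_1&\le k-p-q&&\text{with $q$ odd,}\label{eq:c2}\\
-X_1-X_q&\le-p-q&&\text{with $p$ and $q$ even.}\label{eq:c3}
\end{align}
\end{corollary}

\begin{proof}
If $k=2q$, the support is $3$-regular, and there is no facet by Lemmas~\ref{lem:lift} and~\ref{lem:local}.
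Otherwise, the coefficient vector is even on $G_\Lambda$ for $\Lambda=\{(s,t)\mid s+qt\equiv0\bmod k\}$.
Suppose that $\Lambda$ or its reflection has a basis $(q',-1),(1,p)$ with $p,q'\ge2$.
Then $k=pq'+1$ and $q'\equiv\pm q\bmod k$, with the minus sign in the reflected case.
As $q,q'<k/2$, we have $q'=q$ and there is no reflection.
Conversely, $(q,-1),(1,p)$ is a basis of $\Lambda$ if $k=pq+1$.
By Theorem~\ref{thm:torus}(i), it remains to consider $\alpha,\beta\in\{-1,1\}$.
The two basis vectors are odd if and only if $\alpha^q\beta=\alpha\beta^p=-1$, which gives the three cases.
The right-hand sides follow from \eqref{eq:frustration}.
\end{proof}

\begin{remark}
In the usual variables $y=\mathbf1-x$ of the cut polytope, \eqref{eq:c3} is the circulant inequality
\begin{equation}\label{eq:PT}
\sum_{i\in\Z_k}\left(y_{\{i,i+1\}}+y_{\{i,i+q\}}\right)\le2k-p-q
\end{equation}
of Poljak and Turz\'ik \cite{PT92}.
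Inequality \eqref{eq:c1} is \eqref{eq:chorded} with the right-hand side lowered by $q-1$.
So the two classes of inequalities compared in \cite[Section~2]{INA} are linked by one family, which supplies a facet of the cut polytope for every pair $p,q\ge2$.
This includes the pairs with $p=3$ and $q\ge5$ odd that are excluded in Theorem~\ref{thm:INA}.
For these, $X_1-X_q$ induces a facet for $r=2$ and for no larger $r$.
\end{remark}

\section{Conclusion}

The characterization of chorded cycle facets in \cite{INA} remains true if at most four cliques are allowed, and it fails for three.
With three cliques, exactly the facets with $p\in\{3,4,5\}$ and $(p,q)\ne(4,2)$ are lost.
With two cliques, every $q$-chorded $(pq+1)$-cycle supports a facet, and no other toroidal grid does so with an even number of negative coefficients on every square.
Two questions remain open.
One is whether a toroidal grid can support a facet of the cut polytope of the complete graph in which some square has an odd number of negative coefficients.
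The other is which facets of $\cpp_n^3$ contain the faces that are lost for $p\in\{3,4,5\}$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:lift}}\label{app:lift}

The roots of $\bar a$ are the arbitrary extensions of the roots of $a$.
If $b^\top x$ is constant on the roots of $a$, then $\bar b^\top x$ is constant on the roots of $\bar a$.
This proves the first claim.

For the converse, we add one node at a time.
This is possible because the old nodes stay free and the new node is free.
So let $n=k+1$, let $z$ be the new node, and let $b^\top x$ be constant on the roots of $\bar a$.
In any root $c$ of $a$, the node $z$ can be given each of the $r$ colors.
Hence, $b(z,c^{-1}(\gamma))=b(z,V_k)/r$ for every color $\gamma$.
For every $i\in V_k$, there are two roots of $a$ in which the sets of nodes of some color differ precisely by $i$.
Thus, $b(z,i)=0$.
The restriction of $b$ to $E_k$ is then constant on the roots of $a$, and so it is a multiple of $a$.
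\qed

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

Let $e=\{i,j\}$ and $f=\{j,l\}$ be distinct edges of the support.
For a $2$-coloring, $x_{\{i,l\}}$ is determined by the parity of the number of frustrated edges among $e$ and $f$.
Suppose that this number is $0$ or $1$ for all roots.
The number is an affine function of $x_e$ and $x_f$, and hence so is $x_{\{i,l\}}$ on the roots.
This gives a non-trivial equation in three variables that holds on the facet, which is impossible as $a$ has more than three non-zero entries.

So some root frustrates both $e$ and $f$.
Recoloring $j$ exchanges the frustrated and the non-frustrated edges at $j$, and it cannot increase \eqref{eq:frustration}.
Therefore, $|a_e|+|a_f|$ is at most the sum of $|a_h|$ over the other edges $h$ at $j$.
If $j$ has degree three, adding these inequalities for the three pairs of edges gives a contradiction.
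If $j$ has degree four, the inequalities for a pair and for its complementary pair together give equality.
As this holds for all three ways of pairing the edges, the four absolute values coincide.
\qed

\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}

We use standard facts about the homology of the torus with coefficients in $\Z_2$.
The first homology group of $\R^2/\Lambda$ is $\Lambda/2\Lambda$, and the class of a closed walk is its displacement modulo $2\Lambda$.
For a basis $u,v$ of $\Lambda$, the intersection number of $\xi u+\eta v$ and $\xi'u+\eta'v$ is $\xi\eta'+\xi'\eta$ modulo $2$.

Let $N$ be the set of negative edges.
As $a$ is even, $N$ has even degree at every dual node, i.e.~it is a $\Z_2$-cycle of the dual grid.
Let $\omega$ be its class.
A vector in $\Lambda$ is odd if and only if its intersection number with $\omega$ is $1$, which proves (c).

The set $D(c)$ is the symmetric difference of $N$ and the cut of $G_\Lambda$ defined by $c$.
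The cuts of $G_\Lambda$ are exactly the boundaries of sets of dual squares.
Hence, the sets $D(c)$ are exactly the $\Z_2$-cycles of the dual grid in the class $\omega$.
Let $D$ be one of them.
Choose an Euler tour in each of its components, and let $w_1,\dots,w_m$ be their displacements.
For every choice of signs, $\sum_j\pm w_j$ lies in $\omega$.
Thus,
\begin{equation}\label{eq:tours}
|D|\ge\sum_j\|w_j\|\ge\Big\|\sum_j\pm w_j\Big\|\ge\mu\enspace.
\end{equation}
Conversely, take a monotone closed dual walk of length $\mu$ with displacement in $\omega$; such a walk exists by the definition of $\mu$.
The edges it traverses an odd number of times form a $\Z_2$-cycle in the class $\omega$ with at most $\mu$ edges.
By \eqref{eq:tours}, this cycle has exactly $\mu$ edges.
Together with \eqref{eq:frustration}, this proves (a) and the first claim in (b).

Finally, let $|D|=\mu>0$.
Then \eqref{eq:tours} holds with equality for all choices of signs.
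So every tour is monotone, every $w_j$ is non-zero, and no two of the $w_j$ have a non-zero entry in the same coordinate.
If there were two components, one would thus be a closed horizontal line and the other a closed vertical line.
These lift to a horizontal and a vertical line in the plane, which meet, a contradiction.
Hence, $D$ is the edge set of a single monotone closed walk of length $\mu$ with displacement in $\omega$.
\qed

\end{document}
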